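# The Performance Limits of Map-Aware Localization from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A map restricts where an agent can be, and so changes how accurately it can be localized. Montorsi, Mazuelas, Vitetta and Win quantified this with three lower bounds on the mean square error: a Bayesian Cramér–Rao bound for smoothed maps, and Ziv–Zakai and Weiss–Weinstein bounds for uniform maps in uncorrelated Gaussian noise. The known derivations use the Cauchy–Schwarz inequality for two of them and a separate theory of error probabilities for the third. Here all three are obtained from the Cauchy–Schwarz inequality alone. The new step is to correlate the error with a rank, which measures position after the obstructions have been squeezed out. We obtain: a) the Ziv–Zakai and Weiss–Weinstein bounds at full strength; b) the Cramér–Rao formula, originally given as an approximation, as an exact bound for regular observations when the map is smoothed along the estimated coordinate, or consists of separated rectangles smoothed along both; c) a sharpening of the Ziv–Zakai bound, with no further work.

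*Index Terms:* Localization, map, Cramér–Rao bound, Ziv–Zakai bound, Weiss–Weinstein bound.

## I. Introduction

A localization system often knows the floor plan or street map of its surroundings. The accuracy attainable with this knowledge was studied by Montorsi, Mazuelas, Vitetta and Win [1]. Their main result consists of three bounds, written in terms of the widths of the free spaces and of the obstructions of a map: a Bayesian Cramér–Rao bound (BCRB), an extended Ziv–Zakai bound (EZZB) and a Weiss–Weinstein bound (WWB) [1, eqs. (10), (14), (22)].

The literature places these bounds in two different families. The BCRB [2] and the WWB [3] follow from the Cauchy–Schwarz inequality, applied to the error and a suitable test variable [4]; priors with restricted support are treated in [5], [6]. The EZZB [7]–[10] is obtained by writing the mean square error as an integral of tail probabilities and bounding each of them through a detection problem. The variant in [11] bounds the same tails by the reverse Hölder inequality. The most compact version that we know [12, Prop. 3 and App. B] splits each tail event in two and shifts one half. Thus the shortest known route to the result of [1] needs two separate mechanisms.

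In this paper the second mechanism is removed. The resulting proof has three features:

1. One inequality gives all three bounds. No tail probability, hypothesis test or information matrix is used, and no bound is quoted from elsewhere.
2. One formula for the overlap of two intervals accounts for the geometry of the EZZB and the WWB. It replaces the dissection into triangles and parallelograms in [1, Apps. B, C].
3. The argument is carried out directly for planar maps, so no extension from one dimension is needed.

The test variables used for the BCRB and the WWB are classical [2], [3], and the cut-off that we put on the latter belongs to the class studied in [6]. Our contribution is the test variable for the EZZB. It combines two old devices: the auxiliary height of slice sampling [13], and the expression of Gini's mean difference as a covariance with the rank [14]. Plackett [15] applied the Cauchy–Schwarz inequality to covariances of this kind. We have not seen these devices used to derive the EZZB.

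Section II fixes the models, Section III states and discusses the bounds, Section IV works out an example, and Section V concludes. The complete proofs are in the three Appendices.

*Notations:* We write $f(\cdot)$ for probability density functions (pdfs), $\mathbb E$ for expectation, $\mathbb I_{\mathcal S}$ for the indicator of a set and $|\mathcal S|$ for its length or area. Moreover, $a^+\triangleq\max\{a,0\}$ and $\mathbf e\triangleq[1,0]^T$. All sets and functions are assumed measurable, and $0/0=1/\infty=0$.

## II. Scenario and Models

The position $\mathbf p=[x,y]^T$ of an agent is estimated from an observation vector $\mathbf z$; their joint pdf is $f(\mathbf z,\mathbf p)$. The three bounds of [1] compare diagonal matrices, so each is a pair of scalar inequalities. We treat the coordinate $x$. Exchanging the axes gives the results for $y$.

### A. Map Model

The map is a set $\mathcal R\subset\mathbb R^2$ of area $\mathcal A\in(0,\infty)$. Its horizontal section at ordinate $y$ consists of finitely many bounded segments, numbered from left to right. The $n$-th segment has centre $c_n(y)$ and width $w_n(y)>0$. An obstruction of width $\Delta_n(y)$ separates it from the next segment, if there is one. Sums over $n$ run over the segments, or the obstructions, of a section, and the argument $y$ is usually omitted. The *uniform map* is the prior

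$$
f(\mathbf p)=\mathbb I_{\mathcal R}(\mathbf p)/\mathcal A. \tag{1}
$$

The BCRB requires a smoothed prior. Let $s$ be an absolutely continuous pdf on $\mathbb R$ that vanishes outside $[-\frac12,\frac12]$ and has finite Fisher information $\mathrm J_s\triangleq\int (s')^2/s$. Any map can be smoothed along $x$:

$$
f(\mathbf p)=\frac1{\mathcal A}\sum_n s\Big(\frac{x-c_n(y)}{w_n(y)}\Big). \tag{2}
$$

A finite union of pairwise disjoint closed rectangles with sides parallel to the axes can also be smoothed along both coordinates. On the rectangle with centre $(c,d)$, width $w$ and height $\ell$, we then set

$$
f(\mathbf p)=\frac1{\mathcal A}\,s\Big(\frac{x-c}{w}\Big)\,s\Big(\frac{y-d}{\ell}\Big). \tag{3}
$$

The other two bounds depend on the overlap of the map with its shifts. For $h>0$, let $\mathcal L_h\triangleq\mathcal R\cap(\mathcal R-h\mathbf e)$ and

$$
\lambda(h)\triangleq|\mathcal L_h|,\qquad \gamma(h)\triangleq|\mathcal L_h\cap(\mathcal L_h+h\mathbf e)|. \tag{4}
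$$

The explicit expressions used for these areas in [1, eqs. (23)–(26)] are

$$
\begin{aligned}
\tilde\lambda(h)&\triangleq\int\Big[\sum_n\omega(w_n,h)+\sum_n\omega_{ov}(\Delta_n,w_n,w_{n+1},h)\Big]dy,\\
\tilde\gamma(h)&\triangleq\int\sum_n(w_n-2h)^+\,dy,
\end{aligned} \tag{5}
$$

where

$$
\omega(w,h)\triangleq(w-h)^+,\qquad
\omega_{ov}(\Delta,w,w',h)\triangleq\big(\min\{w,\,w',\,h-\Delta,\,\Delta+w+w'-h\}\big)^+.
$$

To interpret them, let $\tilde{\mathcal L}_h\subset\mathcal L_h$ be the set of $\mathbf p$ such that $\mathbf p$ and $\mathbf p+h\mathbf e$ lie in the same segment or in consecutive ones. Then

$$
\tilde\lambda(h)=|\tilde{\mathcal L}_h|\le\lambda(h),\qquad
\tilde\gamma(h)\le|\tilde{\mathcal L}_h\cap(\tilde{\mathcal L}_h+h\mathbf e)|. \tag{6}
$$

Indeed, the set of $x\in[a,b]$ with $x+h\in[c,d]$ has length

$$
\big(\min\{b,d-h\}-\max\{a,c-h\}\big)^+=\big(\min\{b-a,\;d-c,\;h-(c-b),\;d-a-h\}\big)^+.
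$$

This is $\omega$ for equal segments and $\omega_{ov}$ for consecutive ones, which proves the first relation. The second holds because $\tilde\gamma(h)$ is the area of the set of $\mathbf p$ whose own segment contains both points $\mathbf p\pm h\mathbf e$.

### B. Observation Model

For the BCRB, any *regular* model is allowed. By this we mean that $f(\mathbf z|\mathbf p)$ is continuously differentiable in $x$, that $\int\partial_xf(\mathbf z|\mathbf p)\,d\mathbf z=0$, and that

$$
\mathrm J_{\mathbf z|x}\triangleq\mathbb E\{(\partial_x\ln f(\mathbf z|\mathbf p))^2\}<\infty .
$$

For the explicit EZZB and WWB we adopt, as in [1], the Gaussian model

$$
f(\mathbf z|\mathbf p)=\mathcal N\big(\mathbf z;\mathbf p,\operatorname{diag}\{\sigma_x^2,\sigma_y^2\}\big). \tag{7}
$$

## III. Accuracy Bounds

Let $\hat x(\mathbf z)$ be any estimator, $\xi\triangleq x-\hat x(\mathbf z)$ its error and $E_x\triangleq\mathbb E\{\xi^2\}$. We assume $E_x<\infty$, since otherwise there is nothing to prove. For every square-integrable *test variable* $r$, the Cauchy–Schwarz inequality gives

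$$
E_x\ge\frac{(\mathbb E\{\xi r\})^2}{\mathbb E\{r^2\}}. \tag{8}
$$

Each bound corresponds to one choice of $r$. The estimator always drops out of the numerator for the same reason: with $\mathbf z$ fixed, moving the agent by $h\mathbf e$ increases $\xi$ by exactly $h$.

### A. Bayesian Cramér–Rao Bound

**Theorem 1.** *For a regular observation model and either of the priors (2) and (3),*

$$
E_x\ge\Big(\mathrm J_{\mathbf z|x}+\frac{\mathrm J_s}{\mathcal A}\int\sum_n\frac{dy}{w_n(y)}\Big)^{-1}. \tag{9}
$$

The proof is in Appendix A. The right-hand side is that of [1, eq. (10)], and its scope calls for three comments.

1. For a general map, [1] presents (9) as an approximation, obtained by replacing a two-directional smoothing with (2). Theorem 1 shows that the bound is rigorous for (2), with no assumption on the cross-information between $x$ and $y$. Like [1], we do not estimate the error of that replacement.
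2. The formula is called exact in [1] for unions of disjoint rectangles. For separated rectangles this is case (3), where one prior serves both coordinates. If the rectangles touch, as in an L-shaped map, the two-directional smoothing can have jumps and is then not regular; case (2) still applies.
3. The value $\mathrm J_s=12$ used in the plots of [1] is a calibration rather than an instance of the theorem. Wirtinger's inequality for $\sqrt s$ shows that $\mathrm J_s\ge4\pi^2$.

### B. Ziv–Zakai Bound

Let $k(u)\triangleq u\operatorname{erfc}\big(u/(2\sqrt2)\big)$. The functions of [1, eqs. (15), (16)] can be written as

$$
\zeta(\rho)\triangleq\int_0^\infty\omega(\rho,u)\,k(u)\,du,\qquad
\zeta_{ov}(\rho_\Delta,\rho,\rho')\triangleq\int_0^\infty\omega_{ov}(\rho_\Delta,\rho,\rho',u)\,k(u)\,du .
$$

**Theorem 2.** *For every joint pdf,*

$$
E_x\ge Z_x\triangleq\frac12\int_0^\infty h\iint\min\{f(\mathbf z,\mathbf p),f(\mathbf z,\mathbf p+h\mathbf e)\}\,d\mathbf z\,d\mathbf p\,dh. \tag{10}
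$$

*For the uniform map (1) and the Gaussian model (7),*

$$
E_x\ge Z_x\ge\frac{\sigma_x^3}{2\mathcal A}\int\Big[\sum_n\zeta\Big(\frac{w_n}{\sigma_x}\Big)+\sum_n\zeta_{ov}\Big(\frac{\Delta_n}{\sigma_x},\frac{w_n}{\sigma_x},\frac{w_{n+1}}{\sigma_x}\Big)\Big]dy. \tag{11}
$$

The proof is in Appendix B. Inequality (11) is [1, eq. (14)]. Inequality (10) is [1, eq. (13)], where the integral over $\mathbf z$ is written as $[f(\mathbf p)+f(\mathbf p+h\mathbf e)]P^{\mathbf z}_{\min}$. We note the following.

1. The test variable is the centred position of the agent within a level set of the pdf, after the gaps of that set have been closed. Its correlation with the error is exactly $Z_x$. Closing gaps can only shorten distances, so $V_x\triangleq\mathbb E\{r^2\}$ is at most $Z_x$. This is the whole argument.

2. Keeping $V_x$ in (8) gives, for every joint pdf, the sharper bound
$$
E_x\ge Z_x^2/V_x\ge Z_x. \tag{12}
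$$
Section IV shows that the gain can be arbitrarily large.

3. If only (10) is wanted, it also has a one-line proof. Since $a^2=\frac12\int_{|b|<|a|}|a-b|\,db$, every $q\ge0$ satisfies
$$
\int a^2q(a)\,da\ge\frac12\iint_{|b|<|a|}|a-b|\min\{q(a),q(b)\}\,da\,db=\frac14\iint|a-b|\min\{q(a),q(b)\}\,da\,db .
$$
Take $q(a)=f(\mathbf z,[\hat x(\mathbf z)+a,y]^T)$ and integrate over $(\mathbf z,y)$. This is the classical comparison of two candidate positions, written in symmetric coordinates; a symmetric form of the bound itself appears in [16, eq. (22)]. It does not give (12).

### C. Weiss–Weinstein Bound

**Theorem 3.** *For the uniform map (1) and the Gaussian model (7),*

$$
E_x\ge\sup_{h>0}\frac{h^2\,e^{-h^2/(4\sigma_x^2)}\,\lambda(h)^2}{2\mathcal A\,\big[\lambda(h)-e^{-h^2/(2\sigma_x^2)}\,\gamma(h)\big]}. \tag{13}
$$

*The same inequality holds with $(\tilde\lambda,\tilde\gamma)$ in place of $(\lambda,\gamma)$.*

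The proof is in Appendix C. This is [1, eq. (22)], with two clarifications.

1. Negative shifts add nothing. The areas (4) are even in $h$, and the explicit expressions in [1] vanish for $h<0$.
2. In [1] the areas (4) are identified with the expressions (5). They can differ, because (5) leaves out pairs of points in non-consecutive segments and triples that straddle an obstruction. The ratio in (13) is not monotone in $\lambda$, so this omission needs a justification. Our proof covers both readings at once.

## IV. A Numerical Example

Consider two rectangular rooms of width $w$, with the same vertical extent, separated by an obstruction of width $\Delta$. This is the planar form of map #1 in [1]. Let the prior be uniform and let $\mathbf z$ be independent of $\mathbf p$, so that only the map is informative.

The test variable $r$ of Appendix B is then uniform on $[-w,w]$. The best estimate is the centre of the map, and its error is $\xi=r+\frac\Delta2\operatorname{sgn}r$. Hence $V_x=w^2/3$ and

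$$
Z_x=\frac{w^2}3+\frac{w\Delta}4,\qquad
\frac{Z_x^2}{V_x}=\frac{w^2}3+\frac{w\Delta}2+\frac{3\Delta^2}{16},\qquad
\min_{\hat x}E_x=\frac{w^2}3+\frac{w\Delta}2+\frac{\Delta^2}4 .
$$

Two facts follow.

1. For $w=\Delta=1$ m, the three values are approximately $0.58$, $1.02$ and $1.08$ m².
2. As $\Delta/w$ grows, $Z_x$ becomes a vanishing fraction of the optimal error, whereas $Z_x^2/V_x$ always retains at least three quarters of it.

## V. Conclusion

The three accuracy bounds of [1] come from one inequality, applied to a derivative, a rank and a finite difference. The EZZB and the WWB have been recovered in full for uniform maps in uncorrelated Gaussian noise, and the BCRB has been proved for regular observations and the smoothed priors (2) and (3). The rank makes the detection-theoretic part of the original derivation unnecessary and also yields the sharper bound (12).

## Appendix A. Proof of the BCRB

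Take

$$
r=-\partial_x\ln f(\mathbf z,\mathbf p)=-\partial_x\ln f(\mathbf z|\mathbf p)-\partial_x\ln f(\mathbf p).
$$

The second term has mean square $\int(\partial_xf(\mathbf p))^2/f(\mathbf p)\,d\mathbf p$. Under (2), rescaling shows that the $n$-th segment contributes $\mathrm J_s/(\mathcal Aw_n)$ to the integral over $x$. Under (3) there is an extra factor $s((y-d)/\ell)$, whose average over the height of the rectangle is $1$. In both cases the mean square is

$$
\mathrm J_x\triangleq\frac{\mathrm J_s}{\mathcal A}\int\sum_n\frac{dy}{w_n(y)} .
$$

If $\mathrm J_x=\infty$, then (9) is trivial. Otherwise $\mathbb E\{r^2\}=\mathrm J_{\mathbf z|x}+\mathrm J_x$, because the first term of $r$ has zero mean given $\mathbf p$.

For fixed $(\mathbf z,y)$, the joint pdf is absolutely continuous and compactly supported in $x$. Integration by parts gives

$$
\mathbb E\{\xi r\}=-\iint\xi\,\partial_xf(\mathbf z,\mathbf p)\,d\mathbf z\,d\mathbf p=\iint f(\mathbf z,\mathbf p)\,d\mathbf z\,d\mathbf p=1,
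$$

and (8) becomes (9). ∎

## Appendix B. Proof of the EZZB

Given $(\mathbf z,\mathbf p)$, draw $v$ uniformly from $(0,f(\mathbf z,\mathbf p))$. Then $(\mathbf z,\mathbf p,v)$ has density $1$ under the graph of the joint pdf. An expectation is therefore an integral over the level set

$$
\mathcal S\triangleq\{x: f(\mathbf z,[x,y]^T)>v\},
$$

followed by an integral over $\mathbf z$, $y$ and $v>0$. In particular, $\int_{\mathcal S}(1+\xi^2)\,dx<\infty$ for almost every $(\mathbf z,y,v)$. Fix such a triple and take the centred rank

$$
r(x)\triangleq\tfrac12\,|\mathcal S\cap(-\infty,x)|-\tfrac12\,|\mathcal S\cap(x,\infty)| .
$$

Write the two lengths as integrals over $t\in\mathcal S$, and exchange the names $t$ and $x$ in the second. For every $g$ integrable on $\mathcal S$, this gives

$$
\int_{\mathcal S}g\,r\,dx=\frac12\iint_{t,x\in\mathcal S,\ t<x}[g(x)-g(t)]\,dt\,dx. \tag{14}
$$

For $t<x$ we have

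$$
r(x)-r(t)=|\mathcal S\cap(t,x)|\le x-t=\xi(x)-\xi(t).
$$

Comparing $g=r$ with $g=\xi$ in (14) thus yields $\int_{\mathcal S}r^2\le\int_{\mathcal S}\xi r$. The Cauchy–Schwarz inequality $(\int_{\mathcal S}\xi r)^2\le\int_{\mathcal S}\xi^2\int_{\mathcal S}r^2$ then yields $\int_{\mathcal S}\xi r\le\int_{\mathcal S}\xi^2$. Integrating over $(\mathbf z,y,v)$, we find that $r$ is square-integrable and

$$
V_x=\mathbb E\{r^2\}\le\mathbb E\{\xi r\}\le E_x .
$$

Two points $t$ and $t+h$ both belong to $\mathcal S$ exactly when $v$ is below the smaller of the two values of the joint pdf. So integrating (14) with $g=\xi$ and $x=t+h$ gives $\mathbb E\{\xi r\}=Z_x$. This proves (10), and (12) follows from (8).

Now assume (1) and (7). The minimum in (10) vanishes unless $\mathbf p\in\mathcal L_h$. In that case the two Gaussian pdfs cross midway between their means, so the integral over $\mathbf z$ consists of two equal tails and has the value $\mathcal A^{-1}\operatorname{erfc}\big(h/(2\sqrt2\sigma_x)\big)$. With $h=\sigma_xu$,

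$$
Z_x=\frac{\sigma_x^2}{2\mathcal A}\int_0^\infty\lambda(\sigma_xu)\,k(u)\,du .
$$

By (6), $\lambda\ge\tilde\lambda$. Inserting (5), and using the fact that $\omega$ and $\omega_{ov}$ are homogeneous of degree one, gives (11). ∎

## Appendix C. Proof of the WWB

Fix a shift $h$ and a set $\mathcal L\subset\mathbb R^2$, and take

$$
g(\mathbf z,\mathbf p)\triangleq\mathbb I_{\mathcal L}(\mathbf p)\sqrt{f(\mathbf z,\mathbf p)f(\mathbf z,\mathbf p+h\mathbf e)},\qquad
r\triangleq\frac{g(\mathbf z,\mathbf p-h\mathbf e)-g(\mathbf z,\mathbf p)}{f(\mathbf z,\mathbf p)} .
$$

Each term of the numerator is $\sqrt{f(\mathbf z,\mathbf p)}$ times a function of $L^2$ norm at most one. Hence $r$ is square-integrable and the integrals below converge absolutely. Shifting $\mathbf p$ in the first term gives

$$
\mathbb E\{\xi r\}=\iint[(\xi+h)-\xi]\,g\,d\mathbf z\,d\mathbf p=h\iint g\,d\mathbf z\,d\mathbf p .
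$$

For $\mathcal L=\mathbb R^2$, inequality (8) is now the general WWB [1, eq. (20)].

Assume (1) and (7), and let $h>0$ and $\mathcal L\subset\mathcal L_h$. Completing the square shows that

$$
\int\sqrt{f(\mathbf z|\mathbf p)f(\mathbf z|\mathbf p+h\mathbf e)}\,d\mathbf z=e^{-h^2/(8\sigma_x^2)} .
$$

Use this with shift $h$ in $\mathbb E\{\xi r\}$, and with shift $2h$ in the cross term of $\mathbb E\{r^2\}$. Each of the two squared terms contributes $|\mathcal L|/\mathcal A$, so

$$
\mathbb E\{\xi r\}=\frac{h\,|\mathcal L|}{\mathcal A}\,e^{-h^2/(8\sigma_x^2)},\qquad
\mathbb E\{r^2\}=\frac2{\mathcal A}\Big[|\mathcal L|-e^{-h^2/(2\sigma_x^2)}\,|\mathcal L\cap(\mathcal L+h\mathbf e)|\Big].
$$

Substituting in (8) with $\mathcal L=\mathcal L_h$ gives (13). With $\mathcal L=\tilde{\mathcal L}_h$, relation (6) shows that $|\mathcal L|=\tilde\lambda(h)$, and that replacing the area of the intersection by $\tilde\gamma(h)$ can only enlarge the denominator. This gives the second statement. ∎
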